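# What Is Metadata Worth to Thompson Sampling? Exact Multi-Task Regret in Two-Armed Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metadata-based multi-task bandit algorithms are measured against oracle-TS, the Thompson sampler that knows the law of a task given its metadata. We ask what this knowledge is worth. For two-armed Gaussian tasks we answer up to $o(1)$ as the horizon $T$ grows. When the metadata shift the prior mean by a Gaussian amount, the Bayes regret that oracle-TS saves over Thompson sampling with the marginal prior converges to an explicit constant. The same formula gives the limiting multi-task regret of the unmodified MTTS algorithm on sequential tasks with bounded features, averaged over the hyperprior. A wrong Gaussian prior, at least as diffuse as the true one, instead changes the Bayes regret by $\sigma^2\alpha\log\frac{\log T}{\log\log T}+\sigma^2\beta+o(1)$, where $\sigma^2$ is the noise variance. Both constants are explicit, and $\alpha$ can have either sign.

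## 1 Introduction

A bandit agent that faces many related tasks can use the static features of a task, its metadata, to choose a prior for it. Wan, Ge and Song [1] model this with a Bayesian hierarchy and propose the multi-task Thompson sampler MTTS. Their yardstick is the *multi-task regret* (MTR): the Bayes regret of an algorithm minus that of oracle-TS. For $N$ tasks of $T$ rounds, with $K$ arms and $d$ features, they bound it by $\tilde O(\sqrt{NdTK}+NK)$ for a modified MTTS. For individual-TS, which ignores the metadata, their bound is $\tilde O(N\sqrt{TK})$.

These bounds leave the size of the prize unknown. This paper asks: *how much regret does Thompson sampling (TS) save by knowing what the metadata say about a task?* Consider a company that runs a long A/B test for each customer. Does a demographic profile keep paying off as the test continues, or does it replace a fixed number of early trials? Bounding the two Bayes regrets separately cannot decide this, because each grows at least like $\log^2T$ [2].

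**Contribution.** We compute the difference up to $o(1)$ for two arms with Gaussian rewards and Gaussian, possibly correlated, priors.

First, Gaussian metadata that add the matrix $W$ to the prior precision are worth exactly $\sigma^2W_{aa}$ pulls of each arm $a$ in the limit. The off-diagonal entry of $W$ plays no role.

Second, this gives the exact long-horizon MTR of MTTS with sequential tasks and bounded features, averaged over its hyperprior. No forced exploration or other modification is needed.

Third, we expand the price of a wrong prior whose covariance dominates the true one. A tight bound on the price of a wrong prior is singled out as open in [1, Section 5]. In our setting the price has order $\log\log T$ when its leading coefficient is nonzero, and an optimistic prior mean beats oracle-TS by an unbounded amount.

## 2 Related Work

The closest results compare TS under two priors. Prior alignment, introduced in [3] and adapted in [1, 4], yields bounds of order $\sqrt T$ up to logarithms. The bounds of [5, 6] are quadratic in $T$, and [6] shows that this is tight in the worst case with many arms. Liu and Li [7] treat finitely supported priors. For hierarchical TS, [8, 9] bound the Bayes regret itself. Zhu, Duchi and Van Roy [10] show that the diffuseness of the prior enters a $\sqrt T$ upper bound additively. None of these identifies the order in $T$ of the difference for fixed Gaussian priors.

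Our $\log\log T$ term comes from rare underestimates of the best arm, the mechanism behind the heavy regret tails of Fan and Glynn [11]. Our proof uses the performance difference identity [12] and Goldie's implicit renewal theorem [13]. Its first step, exchanging the order of two pulls, is close in spirit to the free-observation comparisons of Sellke and Valiant [14], who count mistakes. Qu, Namkoong and Zeevi [15] evaluate one-step deviations from two-armed TS under a squared-regret objective.

## 3 Metadata-based Two-armed Tasks

We use the linear mixed model of [1] with $K=2$. Task $i$ has mean rewards $r_i\sim\mathcal N(\Phi_i\theta,\Sigma)$, where $\Phi_i$ is its feature matrix and $\Sigma\succ0$. Rewards have independent $\mathcal N(0,\sigma^2)$ noise. Oracle-TS uses the prior $\mathcal N(\Phi_i\theta,\Sigma)$.

For a single task with means $r=(r_1,r_2)$, put
$$\Delta=r_1-r_2,\qquad g_a=\max_b r_b-r_a,\qquad r^\circ=(\max_b r_b,\ \max_b r_b).$$
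Let $BR_T(Q';Q)$ be the expectation of $\sum_{t=0}^{T-1}g_{A_t}$ when $r\sim Q'$ and the arms $A_t$ are chosen by TS with prior $Q$.

The agent uses $Q=\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succeq\Sigma$. Set $W=\Sigma^{-1}-\Sigma_0^{-1}\succeq 0$. The true prior $\mathcal N(\mu',\Sigma)$ can be written as $Q^h(dr)=\ell_h(r)Q(dr)$, where
$$\ell_h(r)\propto\exp\big(h^\top r-\tfrac12r^\top Wr\big),\qquad h=\Sigma^{-1}\mu'-\Sigma_0^{-1}\mu_0 .$$
The metadata determine $\mu'$, and so induce a law $\mathcal M$ of $h$. We study the MTR per task,
$$D_T=\int\big[BR_T(Q^h;Q)-BR_T(Q^h;Q^h)\big]\,\mathcal M(dh).$$
We also write $w(r)=\int\ell_h(r)\,\mathcal M(dh)$.

## 4 Method: The Dual Chain

For a Gaussian posterior, let $m$ and $v$ be the mean and variance of $\Delta$, and let $p$ be the probability of $\Delta>0$. Let $G^+$ and $G^-$ be the conditional means of $|\Delta|$ given $\Delta>0$ and given $\Delta<0$.

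Let $V_s(Q)=BR_s(Q;Q)$. Let $U_s(Q,a)$ be the $s$-round Bayes regret of playing $a$ first and following TS afterwards. The *advantage* of arm 1 is $J_s(Q)=U_s(Q,2)-U_s(Q,1)$.

The *dual chain*, with law $\hat{\mathbb P}$, is TS with one change: each reward is generated from the posterior sample that selected the arm. Thus rewards of arm 1 follow the predictive law conditioned on $\Delta>0$, and rewards of arm 2 follow it conditioned on $\Delta<0$. Posteriors are updated as usual.

**Lemma 1.** *Suppose that in each round an arm and a sign are chosen, and the reward is drawn from the predictive law conditioned on $\Delta$ having that sign. For $k=1,2$, the posterior means of $|\Delta|^k$ given $\Delta>0$ and given $\Delta<0$ are supermartingales. In particular, $m$ and $G^\pm$ have second moments $O(m_0^2+v_0)$ at every stopping time.*

*Proof.* A pull lowers $v$ by an amount $\kappa$ that does not depend on the reward. Given $\Delta$, the new mean is
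$$m'\sim\mathcal N\big(m+\kappa(\Delta-m)/v,\ \kappa(1-\kappa/v)\big).\tag{1}$$
The moment given $\Delta>0$ increases with $m'$. By the tower property, its expectation is preserved if the reward is conditioned on $\Delta>0$. By (1), conditioning on $\Delta<0$ makes $m'$ stochastically smaller. The other moment is symmetric. ∎

**Proposition 1.** *$J_s(Q)=\hat{\mathbb E}_Q[m_{s-1}]$, and $-G^-\le J_s(Q)\le G^+$ for every $s\ge1$.*

*Proof.* Clearly $J_1=m$. Let $\mathbb E_a$ average over the posterior after an ordinary pull of $a$. We have
$$V_s=U_s(\cdot,2)-pJ_s=U_s(\cdot,1)+(1-p)J_s .$$
Insert the first expression in $U_{s+1}(Q,1)=\mathbb Eg_1+\mathbb E_1V_s$, and the second in $U_{s+1}(Q,2)=\mathbb Eg_2+\mathbb E_2V_s$. Playing 1 then 2 has the same cost and posterior law as playing 2 then 1. Subtracting therefore leaves
$$J_{s+1}(Q)=\mathbb E_1[pJ_s]+\mathbb E_2[(1-p)J_s].$$
The right side is one step of the dual chain. The bounds follow from Lemma 1, since $-G^-\le m\le G^+$. ∎

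From now on, $\mathbb P$ is the law of TS with prior $Q$ when $r\sim Q$. Let $Q_t$ and $Q_t^h$ be the posteriors of $Q$ and $Q^h$ after $t$ rounds. A superscript $h$ refers to $Q_t^h$. Let $L_t$ and $L_t^\pm$ be the means of $\ell_h(r)$ under $Q_t$ and under $Q_t(\cdot\mid\pm\Delta>0)$.

Telescoping the value function $V$ along the agent's trajectory gives
$$BR_T(Q^h;Q)-BR_T(Q^h;Q^h)=\mathbb E\sum_{t<T}L_t\,(p_t^h-p_t)\,J_{T-t}(Q_t^h).$$
Since $L_tp_t^h=p_tL_t^+$ and $L_t=p_tL_t^++(1-p_t)L_t^-$, we obtain
$$D_T=\mathbb E\sum_{t<T}p_t(1-p_t)X_t,\qquad X_t=\int(L_t^+-L_t^-)\,J_{T-t}(Q_t^h)\,\mathcal M(dh).\tag{2}$$

## 5 Regret Analysis

**Assumption 1.** One of the following holds.

- **(B)** $\mathcal M$ has bounded support. This covers bounded metadata and a single wrong prior.
- **(G)** $\mu'\sim\mathcal N(\mu_0,\Sigma_0-\Sigma)$, so that $Q$ is the true marginal law of $r$.

**Theorem 1.** *Let $K=2$ and $\Sigma_0\succeq\Sigma\succ0$. Under Assumption 1, as $T\to\infty$,*
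$$D_T=\sigma^2\alpha\,\log\frac{\log T}{\log\log T}+\sigma^2\beta+o(1),$$
*where*
$$\alpha=\mathbb E_Q\frac{w(r^\circ)-w(r)}{|\Delta|},\qquad \beta=\int\mathbb E_{Q^h}\Big[\frac2{|\Delta|}\log\frac{\ell_h(r)}{\ell_h(r^\circ)}\Big]\mathcal M(dh).$$
*In case (G), $\alpha=0$ and $\beta=\sum_aW_{aa}\mathbb Eg_a$. In that case $(\mu_0,\Sigma_0,W)$ may also be random and depend on $T$. If $\Sigma_0$, $\Sigma_0^{-1}$ and $W$ are uniformly bounded and $r$ is uniformly sub-Gaussian, then $\mathbb ED_T-\sigma^2\sum_a\mathbb E[W_{aa}g_a]\to0$.*

The proof is in Appendices A–D. The corollaries are proved in Appendix E.

**Corollary 1 (the value of metadata).** *Suppose $\Phi_i\theta\sim\mathcal N(\mu_0,\Sigma_x)$ across two-armed tasks, and individual-TS uses the marginal prior $\mathcal N(\mu_0,\Sigma+\Sigma_x)$. Then*
$$\lim_{T\to\infty}\frac{MTR}{N}=\sigma^2\sum_{a}\big(\Sigma^{-1}-(\Sigma+\Sigma_x)^{-1}\big)_{aa}\,\mathbb Eg_a .$$

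**Corollary 2 (MTTS).** *Let $N$ two-armed tasks with bounded features arrive sequentially. Let $\theta$ be drawn, independently of the features, from the hyperprior $\mathcal N(\mu_\theta,\Sigma_\theta)$ with $\Sigma_\theta\succ0$. The unmodified MTTS [1, Algorithm 1], which samples from the exact hierarchical posterior, satisfies*
$$\lim_{T\to\infty}MTR=\sigma^2\sum_{i=1}^N\sum_a\mathbb E\Big[\big(\Sigma^{-1}-(\Sigma+\Phi_i\Gamma_i\Phi_i^\top)^{-1}\big)_{aa}\,g_{i,a}\Big].$$
*Here $\Gamma_i^{-1}=\Sigma_\theta^{-1}+\sum_{j<i}\Phi_j^\top\Sigma^{-1}\Phi_j$, and $g_{i,a}$ is the gap of arm $a$ in task $i$.*

**Corollary 3 (a wrong prior mean).** *If the agent uses $\mathcal N(\mu_0,\Sigma)$ and the truth is $Q'=\mathcal N(\mu',\Sigma)$, then Theorem 1 holds with $h=\Sigma^{-1}(\mu'-\mu_0)$ and*
$$\alpha=\sum_a\mathbb E_{Q'}\Big[\frac{e^{h_ag_a}-1}{g_a};\ g_a>0\Big],\qquad\beta=-2\sum_ah_a\,Q'(g_a>0).$$
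*Hence $D_T\to+\infty$ if $h_1,h_2>0$, and $D_T\to-\infty$ if $h_1,h_2<0$.*

**Discussions.** For two arms, Corollaries 1 and 2 replace the $\sqrt T$ factors of [1] by exact constants. Corollary 2 averages over $\theta$, whereas the bound of [1] holds for each $\theta$. Corollary 3 describes each task of the approximate sampler [1, Algorithm 2], given the features and the true and sampled values of $\theta$.

The two terms have the following informal meaning. Using $Q^h$ in place of $Q$ multiplies the late exploration rate by $\ell_h(r^\circ)/\ell_h(r)$. This shifts the number of suboptimal pulls by a constant and produces $\beta$. The prior also affects how long an underestimated best arm is neglected. For an arm with $n$ pulls, this costs order $1/n$. The cost counts only for $\log\log T\lesssim n\lesssim\log T$, because shorter neglect is absorbed by exploration that would happen anyway. This produces $\alpha$, which averages to zero when $Q$ is the true marginal.

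As a check, suppose the metadata amount to one free pull of arm 1. The definitions give
$$D_T=\mathbb Eg_1+V_T-V_{T+1}+(1-p)J_{T+1}.$$
The per-round regret $V_{T+1}-V_T$ tends to zero, and so does $J_{T+1}$ by Lemma 2 below. Thus $D_T\to\mathbb Eg_1$, in agreement with Theorem 1.

## 6 Discussion

For two-armed Gaussian tasks and a correct marginal prior, metadata have a finite long-run value to TS, and that value is a count of pulls. Our limits hold for fixed $N$, and we claim no rate of convergence. They are compatible with the large short-horizon gains reported in [1].

We do not treat priors that are less diffuse than the truth. We also do not treat $K\ge3$, where exchanging two pulls no longer yields a probability kernel. We conjecture that Corollary 1 holds as written for every $K$.

## Appendix A. Preliminaries

Rescale so that $\sigma=1$. The constants $C,c>0$ do not depend on $n$ or $T$, which are taken large whenever needed. Random prior parameters are treated as part of the initial history. The constants then depend only on the bounds in Theorem 1, because we use only two facts about the law of $r$: it is sub-Gaussian, and $\Delta$ has a bounded density.

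**States.** A *state* is a Gaussian law with precision $\Lambda+\mathrm{diag}(n_1,n_2)$. Here $\Lambda\in\{\Sigma_0^{-1},\Sigma^{-1}\}$, and $n_a$ counts past pulls of arm $a$. Write $\mu$ for its mean, $z=m/\sqrt v$, and $\underline n=1+\min(n_1,n_2)$. Inverting the precision gives
$$v\asymp1/\underline n,\qquad|\mathrm{Cov}(\Delta,r_a)|\le \frac C{n_a+1},\qquad\kappa_a\le \frac C{(n_a+1)^{2}},$$
where $\kappa_a$ is the drop in $v$ at a pull of $a$. If $n_1$ is large and $n_2\ge n_1^2$, then $1/v=\Lambda_{11}+n_1+O(n_1^2/n_2)$.

Mills' ratio gives $0\le G^\pm-\max(\pm m,0)\le\sqrt v$. For $z\le-1$ it gives
$$G^+=\frac v{|m|}\big(1+O(z^{-2})\big),\qquad\log p=-\frac{z^2}2-\log|z|-\log\sqrt{2\pi}+O(z^{-2}).\tag{3}$$

Under a correct prior, posterior means are martingales with conditionally Gaussian increments. Over a period in which the corresponding variance drops by at most $u$, such a mean moves by more than $y$ with probability at most $2e^{-y^2/2u}$. We call this the *maximal inequality*.

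**Counting pulls.** Let $\tau_{a,n}$ be the round of the $(n+1)$-st pull of arm $a$. Until that round, arm $a$ has probability bounded below in terms of $n$ and $\sup_t|m_t|$. Hence $\tau_{a,n}$ is tight. With $\tau=\tau_{1,n}$, probability matching gives
$$\mathbb E[(\tau+1)p_\tau]=\mathbb E[\tau+1;\Delta>0]=\mathbb E\sum_{t\le\tau}p_t=n+1.\tag{4}$$
This also holds from any state, counting rounds and pulls from there.

Call a pull of $a$ a *minority pull* if $n_a\le n_{3-a}$ just before it. Give it weight $\vartheta=1$ if the inequality is strict and $\vartheta=\frac12$ at a tie. Other pulls have weight $0$. Let $p^{(a)}$ be the posterior probability that $a$ is optimal. For adapted $X_t$,
$$\mathbb E\sum_{t<T}p_t(1-p_t)X_t=\sum_{n\ge0}\sum_a\mathbb E\big[\vartheta\,(1-p^{(a)}_\tau)\,X_\tau;\ \tau<T\big]_{\tau=\tau_{a,n}}.\tag{5}$$

The conditional regret of one round is $p(1-p)(G^++G^-)=\sqrt v\,\varphi(z)\le C\sqrt{vp(1-p)}$, where $\varphi$ is the normal density. Cauchy–Schwarz and (5) with $X=v$ give, from every state,
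$$V_s\le C\sqrt{s\log(s+1)}.\tag{6}$$
Let $N_{\rm sub}(t)$ count suboptimal pulls in the first $t$ rounds. Then
$$\mathbb P(N_{\rm sub}(4k)\ge k)\le\mathbb P(|\Delta|\le k^{-1/5})+k^{-4/5}V_{4k}\le Ck^{-1/5}.$$
A dyadic union bound yields
$$\mathbb P\big(N_{\rm sub}(2k)\ge k\text{ for some }k\ge n\big)\le Cn^{-1/5}.\tag{7}$$
Outside this event, the $(k+1)$-st suboptimal pull is a minority pull for every $k\ge n$.

**Likelihood ratios.** In case (G), $\ell_h(r)\mathcal M(dh)$ is the law of $h$ given $r$, which is $\mathcal N(Wr,W)$. So in both cases
$$w(r)\le Ce^{C|r|},\qquad\int_{|h|>C|r|+y}\ell_h(r)\,\mathcal M(dh)\le Ce^{C|r|-cy^2}.\tag{8}$$
We also have $\nabla\log\ell_h(r)=h-Wr$ and $|\mu^h-\mu|\le C(|h|+|\mu|)/\underline n$.

Under a state, write $r=\mu+\mathbf b(\Delta-m)+r^\perp$. The vector $\mathbf b=\mathrm{Cov}(r,\Delta)/v$ is bounded, and $r^\perp$ is independent of $\Delta$. Couple the two laws conditioned on the sign of $\Delta$ by using the same $r^\perp$. With (8), this gives
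$$\int(1+|h|)\,|L^+-L^-|\,\mathcal M(dh)\le Ce^{C|\mu|}(|m|+\sqrt v).$$
Let $\bar X$ be $X$ with its integrand in absolute value. Proposition 1 then gives
$$\bar X\le Ce^{C|\mu|}\big(|m|+\underline n^{-1/2}\big)^2.\tag{9}$$
By Jensen's inequality, $e^{C|\mu|}$ has bounded moments at stopping times. By (8), if $|\mu|\le R$, the values $|h|>C_1R$ contribute at most $Ce^{-cR^2}$ to $\bar X$, for a suitable constant $C_1$.

Finally, suppose $m\le0$, $n_2\ge n_1^2$ and $|\mu|+|h|=O(R)$, with $1\le R\le n_1^{1/4}$. Then $\mathbf b=(1,0)+O(n_1/n_2)$. Given $\Delta>0$, the vector $r-\mu^\circ$ is sub-Gaussian at scale $n_1^{-1/2}$. So is $r-\mu$, both unconditionally and given $\Delta<0$. Hence
$$L^+=\ell_h(\mu^\circ)e^{O(R/\sqrt{n_1})},\qquad L^-,\,L=\ell_h(\mu)e^{O(R/\sqrt{n_1})},\qquad p^h/p=L^+/L.\tag{10}$$

## Appendix B. The Advantage over a Long Horizon

**Lemma 2.** *$J_s\to0$ as $s\to\infty$, uniformly on compact sets of nondegenerate Gaussian priors.*

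*Proof.* Under $\hat{\mathbb P}$, Lemma 1 shows that $G_t^\pm$ converge almost surely and are bounded in $L^2$. So $m_t$ is almost surely bounded. Both arms are pulled infinitely often, since otherwise $p_t$ would stay away from $0$ and $1$. Thus $v_t\to0$ and $m_t\to m_\infty$.

On $\{m_\infty>0\}$ we have $p_t\to1$, so $n_2/n_1\to0$. Split $m_t$ into a martingale and a drift, conditionally on the chosen arm. A truncated Gaussian has smaller variance than the original. So by (1) the martingale has total variance at most $v_0$, and it converges.

A pull of arm 1 has drift $\kappa_1\varphi(z)/(p\sqrt v)$, which is eventually at most $C\kappa_1/m_\infty$ and so is summable. A pull of arm 2 has drift $-\kappa_2(G^-+m)/v$. Eventually $\kappa_2\asymp n_2^{-2}$ and $v\asymp n_2^{-1}$, so these drifts sum to $-\infty$. This contradicts the convergence of $m_t$.

By symmetry $m_\infty=0$. The functions $\hat{\mathbb E}_Q[G_s^++G_s^-]$ are continuous in $Q$, decrease to zero, and dominate $|J_{s+1}|$. Dini's theorem finishes the proof. ∎

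Let $\mathbb P^+$ be the law of ordinary TS from a given state, conditioned on $\Delta>0$. It differs from $\hat{\mathbb P}$ only in the rewards of arm 2.

**Lemma 3.** *Take a state with $m\le0$, and put $b=1+|m|$. Let $M>n_1$ be an integer with $M^2\le n_2$. Let $\tau$ be the time at which $M$ further pulls of arm 1 are complete. Then:*

1. *Up to time $\tau$, $\hat{\mathbb P}$ and $\mathbb P^+$ have total variation distance at most $CbM/\sqrt{n_2}$.*
2. *$\mathbb E^+\tau= M/p$.*
3. *$\mathbb P^+(m_\tau\le y)\le Cb(n_1+1)y$ for $y\ge C/\sqrt M$.*
4. *$J_s\ge-Cb\sqrt\varepsilon$, where $\varepsilon=\dfrac{bM}{\sqrt{n_2}}+\dfrac M{ps}+\dfrac{b(n_1+1)}{\sqrt M}$.*

*Proof.* Consider a pull of arm 2 before $\tau$, made when that arm has $j$ pulls. Given $\Delta$, the reward is Gaussian with a fixed variance of at least one, and its mean has slope $O(M/j)$ in $\Delta$. By convexity, this pull adds at most $CM^2(1+m_t^2)/j^2$ to the relative entropy of $\mathbb P^+$ with respect to $\hat{\mathbb P}$. Sum over $j\ge n_2$ using Lemma 1, and apply Pinsker's inequality. This proves part 1. Part 2 is (4).

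For part 3, note that $v_\tau\le C/M$. If $m_\tau\le y$ and $y\ge\sqrt{v_\tau}$, then $\Delta\le2y$ has conditional $\mathbb P^+$-probability at least $\frac12$. Under $\mathbb P^+$, the density of $\Delta$ is at most $(1+|z|)/\sqrt v\le Cb(n_1+1)$. This proves part 3.

By Proposition 1, $J_s\ge-\hat{\mathbb E}G^-_{\tau\wedge(s-1)}$. On $\{\tau<s,\ m_\tau>0\}$ we have $G^-_\tau\le C/\sqrt M$. By parts 1–3, the complement has $\hat{\mathbb P}$-probability at most $C\varepsilon$. Cauchy–Schwarz and Lemma 1 give part 4. ∎

Put $\omega=\omega_n=\exp(\log^3n)$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$.

**Lemma 4.** *Take a state with $n_1=n$, $-\log n\le m\le0$, $n_2\ge e^{n^{1/6}}$ and $pn_2\ge\omega^{-2}$. Let $s\ge\omega^4n_2$. Up to negligible errors:*

- *(a) $0\le J_s\le G^+$;*
- *(b) $J_s=G^+$ if $n_2\ge\omega\log s$;*
- *(c) $J_s=0$ if $n_2\le\omega^{-4}\log s$.*

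*Proof.* Use Lemma 3 with $M=\lceil\omega\rceil$. Then $\varepsilon$ is negligible, which together with Proposition 1 proves (a).

Put $y=\omega^{-1/4}$. By Lemmas 1 and 3, except with negligible probability under either law,
$$\tau\le\omega^{3.5}n_2,\qquad2y\le m_\tau\le\omega^{0.1}.$$
From such a state, $\mathbb P^+$ has density at most $2$ with respect to ordinary TS. By the maximal inequality, $|m_t-m_\tau|\le y$ for all $t\ge\tau$, except with negligible $\mathbb P^+$-probability.

While this bound holds, the chance that arm 2 is pulled in the $k$ rounds after $\tau$ is at most
$$\sum_{j\ge0}e^{-cy^2(M+j)}+k\,e^{-cy^2n_2}.$$
This is negligible if $\log k\le n_2/\omega$. For such $k$, the two laws agree up to time $\tau+k$, with negligible error in total variation. By Lemma 1, events of negligible probability contribute negligibly to the expectations below.

For (b), take $k=s$. On the good event, $|G^+_{s-1}-m_{s-1}|\le C/\sqrt M$. So, up to negligible errors,
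$$J_s=\hat{\mathbb E}m_{s-1}=\mathbb E^+m_{s-1}=\mathbb E^+G^+_{s-1}=G^+.$$

For (c), take $k=n_2^{20}$. At time $\tau+k$ on the good event, arm 1 has at least $n_2^{20}$ pulls and arm 2 has at most $2\omega^{3.5}n_2$. Also $0<m_{\tau+k}\le2\omega^{0.1}$. Hence
$$1-p_{\tau+k}\ge\exp(-C\omega^{3.7}n_2)\ge s^{-1/4},$$
and at least $s/2$ rounds remain. Apply part 4 of Lemma 3 to this state, with the arms exchanged and $M=n_2^4$. The advantage there is at most a negligible amount. The Markov property and (a) give (c). ∎

## Appendix C. The Early Rounds

Put
$$\lambda=\log T,\qquad\Omega=\exp\big((\log\lambda)^4\big),\qquad t_1=\lfloor T/\Omega\rfloor,\qquad R_n=(\log n)^{2/3}.$$

**Lemma 5.** *There is an event $\mathcal B_n$ of negligible probability outside which $|r|\le R_n$ and every minority pull $\tau=\tau_{a,n}$ satisfies:*

1. *$|r-\mu_\tau|\le n^{-1/2}\log n$;*
2. *$\omega^{-1}\le(\tau+1)p^{(a)}_\tau\le\omega$;*
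3. *if the other arm has at least $n^2$ pulls, then $|m_t-m_\tau|\le n^{-1}\log n$ for $\tau\le t\le\tau_{a,n+1}$.*

*Proof.* The bound on $|r|$ and part 1 are Gaussian tail bounds. The upper bound in part 2 follows from (4) and Markov's inequality.

Given part 1 and $|r|\le R_n$, we have $p^{(a)}_\tau\ge e^{-n^2}$. So the lower bound in part 2 can fail only if $\tau<e^{n^2}$. This has probability at most $\sum_{t<e^{n^2}}1/(\omega(t+1))$, which is negligible.

In part 3 the variance drops by at most $C/n^2$, so the maximal inequality applies. ∎

Let $\mathcal G_n=\mathcal B_n^c\cap\{|\Delta|\ge n^{-2/5}\}$. On $\mathcal G_n$, at a minority pull $\tau=\tau_{a,n}$, the suboptimal arm has posterior probability at most $e^{-cn^{1/5}}$. If $a$ is the suboptimal arm, Lemma 5 and (3) give
$$n_{3-a}\ge e^{n^{1/6}},\qquad\sqrt{\log\tau}=|\Delta|\sqrt{n/2}+O(\log n).\tag{11}$$

Call the $(a,n)$ term of (5) *regular* on the event that $\mathcal G_n$ holds and $a$ is suboptimal. Uniformly in $T$,
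$$\mathbb E\big[\vartheta(1-p^{(a)}_\tau)\bar X_\tau;\ \tau<T,\text{ not regular}\big]\le n^{-6/5+o(1)}.\tag{12}$$
Indeed, by (9) the event $\mathcal B_n$ contributes negligibly. So does the case where $\mathcal G_n$ holds and $a$ is optimal, because $1-p^{(a)}_\tau$ is then negligible. In the remaining case $|\Delta|<n^{-2/5}$. This has probability $O(n^{-2/5})$, and there $\bar X_\tau\le n^{-4/5+o(1)}$.

**Proposition 2.** *The rounds $t<t_1$ contribute $\alpha\log(\lambda/\log\lambda)+o(1)$ to (2).*

*Proof.* Put $\psi(r)=(w(r^\circ)-w(r))/|\Delta|$. By (8), $|\psi(r)|\le Ce^{C|r|}$. Let $I_n$ be the indicator of $\log\lambda\le n\Delta^2/2\le\log t_1$, and define
$$e_n(T)=\sum_a\mathbb E\big[\vartheta(1-p^{(a)}_\tau)X_\tau;\ \tau<t_1\big]_{\tau=\tau_{a,n}}-\frac1n\mathbb E[\psi(r)I_n].$$
For $n=0$ the last term is omitted. We show that $e_n(T)\to0$ for each $n$, and that $|e_n(T)|\le Cn^{-1.05}$ uniformly in large $T$.

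*Fixed $n$.* The state at $\tau_{a,n}$ is tight, and at least $T/2$ rounds remain. Lemma 2, with (8) and (9) for uniform integrability, makes the first term vanish. Also $\mathbb P(I_n=1)\to0$.

*Large $n$.* By (7) and (12), we may restrict both terms to the event that $\mathcal G_n$ holds and the $(n+1)$-st suboptimal pull is a minority pull. This costs $n^{-6/5+o(1)}$. By symmetry, let arm 1 be suboptimal and put $\tau=\tau_{1,n}$. Then $\vartheta=1$ and $p_\tau$ is negligible.

Suppose $\tau<t_1$. By (11), $n\le\lambda^6$, so $\omega^4t_1\le T/2$. We may restrict to $|h|=O(R_n)$ at negligible cost. By (10), $p^h/p=e^{O(R_n^2)}$. Therefore $Q_\tau^h$ satisfies the hypotheses of Lemma 4, with $s=T-\tau$. By (3), (10) and Lemma 5,
$$(G^+)^h=\frac{1+O(n^{-1/10+o(1)})}{n|\Delta|},$$
$$L^+=\ell_h(r^\circ)\big(1+O(n^{-1/2+o(1)})\big),\qquad L^-=\ell_h(r)\big(1+O(n^{-1/2+o(1)})\big).$$
Moreover, $\int|L^+-L^-|\,d\mathcal M\le n^{o(1)}|\Delta|$. Lemma 4 now gives three conclusions:

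- always, $|X_\tau|\le n^{-1+o(1)}$;
- in case (b), $X_\tau=\psi(r)/n+O(n^{-1.1+o(1)})$;
- in case (c), $X_\tau$ is negligible.

Suppose $|\Delta|\sqrt{n/2}$ is farther than $\log^2n$ from both $\sqrt{\log\lambda}$ and $\sqrt{\log t_1}$. By (11), $I_n=1$ then implies $\tau<t_1$ and case (b). Likewise $I_n=0$ implies either $\tau\ge t_1$ or case (c). The excluded values of $\Delta$ have probability $O(n^{-1/2}\log^2n)$, so they contribute $n^{-3/2+o(1)}$. This proves the bound on $e_n$.

Dominated convergence gives $\sum_ne_n(T)\to0$. Finally,
$$\sum_{n\ge1}\frac{I_n}n=\log\frac{\log t_1}{\log\lambda}+O\Big(\frac{\Delta^2}{\log\lambda}\Big).$$
Since $\mathbb E\psi(r)=\alpha$ and $\log t_1\sim\lambda$, the claim follows. ∎

## Appendix D. The Late Rounds

Let $S_0=0$, and let $S_k$ be a random walk with $\mathcal N(\gamma^2/2,\gamma^2)$ steps, where $\gamma>0$. Let $\eta_0,\eta_1,\dots$ be independent unit exponentials. Define
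$$N^*(u)=\max\Big\{k:\sum_{j<k}\eta_je^{S_j}\le u\Big\},\qquad F_\gamma(u)=\mathbb EN^*(u).$$
Since $\mathbb P(\eta_ke^{S_k}\le u)\le\sqrt u\,\mathbb Ee^{-S_k/2}$, we have
$$\mathbb P(N^*(u)>k)\le\sqrt u\,e^{-k\gamma^2/8}.\tag{13}$$

**Lemma 6.** *$0\le uF_\gamma'(u)\le C(1+\gamma^{-2})$, and $uF_\gamma'(u)\to2/\gamma^2$ as $u\to\infty$.*

*Proof.* The jump rate of $N^*$ is $q_u=\exp(-S_{N^*(u)})$, so $F_\gamma'(u)=\mathbb Eq_u$. Split according to $N^*(u)=k$ and tilt by $e^{-S_k}$. This gives $F'_\gamma(u)=\tilde{\mathbb P}(Z>u)$, where $Z=\sum_j\eta_je^{S_j}$ and the steps have law $\mathcal N(-\gamma^2/2,\gamma^2)$ under $\tilde{\mathbb P}$.

We use the following case of [13, Theorem 4.1]. Suppose $Z\overset d=\eta+YZ$, with $Z$ independent of $(\eta,Y)$. Suppose $\eta\ge0$ is integrable, $Y>0$, $\mathbb EY=1$, $\mathbb E[Y\log^+Y]<\infty$, and $\log Y$ is nonarithmetic. Then
$$u\,\mathbb P(Z>u)\to\frac{\mathbb E\eta}{\mathbb E[Y\log Y]}.$$
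Here $Y=e^{S_1}$ and $\tilde{\mathbb E}[Y\log Y]=\gamma^2/2$, which gives the limit.

For the bound, put $k_\gamma=1-e^{-\gamma^2/8}$ and $f(u)=\mathbb Eq_u^{1/2}$. The process $q_u^{1/2}+k_\gamma\int_0^uq_x^{3/2}dx$ is a nonnegative local martingale, hence a supermartingale. By Jensen's inequality, $-df\ge k_\gamma f^3\,du$, so $f(u)\le(2k_\gamma u)^{-1/2}$. As $F_\gamma'$ is decreasing, Hölder's inequality gives
$$uF_\gamma'(2u)\le\int_u^{2u}\mathbb Eq_x\,dx\le u^{1/3}\big(f(u)/k_\gamma\big)^{2/3}\le1/k_\gamma\le1+8/\gamma^2.\qquad∎$$

Put $R=(\log\lambda)^{2/3}$. Call a state *late* if
$$n_1\le\lambda^{50},\quad n_2\ge T^{0.9},\quad|\mu|\le2R,\quad\delta:=-m\ge\tfrac12\lambda^{-10},\quad p\le\Omega^3/T.$$
In a late state $z^2\ge(2-o(1))\lambda$, so $n_1\delta^2\ge c\lambda$.

**Lemma 7.** *Run correctly specified TS from a late state for $s\in[T/2,T]$ rounds, and let $\mathrm{Reg}=\sum_tg_{A_t}$. Let $\mathcal E$ be a Borel set lying between the balls about $\mu$ of radii $\frac12\delta\lambda^{-0.4}$ and $2\delta\lambda^{-0.4}$. If $0\le f(r)\le Ce^{C|r|}$, then*
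$$\mathbb E[f(r)\,\mathrm{Reg}]=\mathbb E\big[f(r)\,|\Delta|\,F_{|\Delta|}(ps);\ r\in\mathcal E\big]+O(\lambda^{-1/4}/\delta).$$

*Proof.* Call a probability *tiny* if it is at most $e^{-\lambda^c}$. Let $\xi_1,\xi_2,\dots$ be the noises in the next rewards of arm 1. Put
$$k_0=\lceil\lambda^{0.1}/\delta^2\rceil,\qquad S_k=k\Delta^2/2-|\Delta|\sum_{j\le k}\xi_j .$$
Except with tiny probability,
$$r\in\mathcal E,\qquad\max_{k\le k_0}\delta\Big|\sum_{j\le k}\xi_j\Big|\le\lambda^{0.06},\qquad\sup_t|\mu_{2,t}-\mu_2|\le T^{-0.4}.$$

*The typical case.* Work on this event, at a time when $k\le k_0$ further pulls of arm 1 have been made. Put $\nu=\Lambda_{11}+n_1$ and $\Xi=\sum_{j\le k}(r_1-\mu_1+\xi_j)$. The posterior formulas give
$$m_t=-\delta+\frac\Xi{\nu+k}+O(T^{-0.4}),\qquad\frac1{v_t}=\nu+k+O(T^{-0.8}).$$
Therefore
$$\frac{z_t^2-z^2}2=\frac{k\delta^2}2-\delta\Xi+\frac{\Xi^2}{2(\nu+k)}+O(T^{-1/3})=S_k+O(\lambda^{-0.3}).$$
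By (3), $\log p_t=\log p-S_k+O(\lambda^{-0.3})$.

Generate the arm choices as follows. After the $k$-th further pull of arm 1, its next pull occurs when the accumulated hazard $-\sum_t\log(1-p_t)$ exceeds $\eta_k$. The waiting time is then $e^{O(\lambda^{-0.3})}\eta_ke^{S_k}/p+O(1)$.

Given $r\in\mathcal E$, the pair $(S,\eta)$ defines $N^*$ with $\gamma=|\Delta|$. By (13), $N^*(2ps)\ge k_0$ has tiny probability, and $N^*(2ps)$ has second moment at most $\lambda^C$. Outside a tiny exceptional event, the number of pulls of arm 1 is thus below $k_0$. It lies between $N^*(e^{-\epsilon}ps)$ and $N^*(e^{\epsilon}ps)$, where $\epsilon=C\lambda^{-0.3}$.

On $\mathcal E$ we have $f(r)\le\lambda^{o(1)}$, and also $\delta\le\lambda^{o(1)}$. Lemma 6 shows that the typical case gives the stated main term, within the stated error.

*The exceptional event.* Since $n_1\ge c\lambda/R^2$, the event $|r-\mu|>CR$ has probability at most $T^{-10}$ for large $C$. It contributes nothing to the stated order, because $\mathrm{Reg}\le T|\Delta|$. So we may assume $f(r),|\Delta|\le\lambda^{o(1)}$.

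Let $\zeta$ be the time at which $\lceil\lambda^{50}\rceil$ further pulls of arm 1 are complete. By the maximal inequality, $\sup_tm_t\ge-\delta/10$ has probability at most $T^{-0.8}$. As long as $m_t<-\delta/10$, we have $p_t\le\exp(-c\lambda^{29})$ once $\lambda^{49}$ pulls have been made. Hence $\mathbb P(\zeta<s)\le2T^{-0.8}$. By (6), the expected regret after $\zeta$ is $O(T^{-1/4})$.

Before $\zeta$, the regret on $\{\Delta<0\}$ is at most $\lambda^{51}$, so a tiny event contributes nothing. The expected regret before $\zeta$ on $\{\Delta>0\}$ equals
$$\mathbb E\sum_{t<\zeta\wedge s}(1-p_t)p_tG_t^+\le\mathbb E\sum_{t<\zeta\wedge s}1\{A_t=1\}G_t^+.$$
In the typical case, the last sum has at most $k_0$ nonzero terms, each $O(\delta/\lambda)$. Its total is $O(\lambda^{-0.9}/\delta)$. On the tiny event, the sum is at most $2\lambda^{50}(\sup_t|m_t|+C)$, and Cauchy–Schwarz disposes of it. ∎

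**Proposition 3.** *The rounds $t_1\le t<T$ contribute $\beta+o(1)$ to (2).*

*Proof.* Let $\mathcal A$ be the event that, at time $t_1$,
$$n_1\le\lambda^{50},\qquad|\mu|\le R,\qquad\delta=-m\ge\lambda^{-10},\qquad p\le\Omega/t_1.$$
Let $\mathcal A'$ be the same event with the arms exchanged. Below, unindexed posterior quantities refer to time $t_1$.

*Step 1: $\mathbb P(\mathcal A\cup\mathcal A')=1-O(\lambda^{-10})$.* Put $n_*=\lfloor\lambda^{50}\rfloor$. By (7) and (11), $N_{\rm sub}(T)\le n_*$ except with probability $O(\lambda^{-10})$. Say arm 1 has at most $n_*$ pulls. The bound $|\mu|\le R$ fails with probability $O(e^{-cR^2})$. By (4),
$$\mathbb P(n_1\le n_*,\ p>\Omega/t_1)\le\frac{t_1}\Omega\,\mathbb P(\tau_{1,n_*}\ge t_1,\ \Delta>0)\le\frac{n_*+1}\Omega .$$
If $p\le\Omega/t_1$, then $m<0$ and $z^2\ge\lambda$. So $|\Delta-m|\le\delta/2$ with conditional probability at least $\frac12$. The bounded density of $\Delta$ then shows that $\delta<\lambda^{-10}$ has probability $O(\lambda^{-10})$. It also shows that
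$$\mathbb E[1/\delta;\mathcal A]\le C\log\lambda.\tag{14}$$

*Step 2: $pT\to\infty$ in probability on $\mathcal A$.* With probability $1-o(1)$, three things hold for every $k\ge\sqrt\lambda$: the event $\mathcal G_k$ occurs, the $(k+1)$-st suboptimal pull is a minority pull, and $\Delta<0$ on $\mathcal A$.

On $\mathcal A$, put $n=n_1-1$. Then $\sqrt\lambda\le n\le\lambda^{50}$ and $\tau_{1,n}<t_1\le\tau_{1,n+1}$. By Lemma 5 and (11), $p_{\tau_{1,n}}\ge1/(\omega_nt_1)$, and $z^2$ changes by $O(\log^2n)$ between $\tau_{1,n}$ and $t_1$. Hence $pT\ge\Omega/\omega_n^2\to\infty$.

*Step 3: discarding the rest.* Expand the late part of (2) as in (5). For $n>\lambda^6$, regular minority pulls occur after round $T$, by (11). So these terms sum to $o(1)$ in absolute value, by (12).

For each $n\le\lambda^6$, the complement of $\mathcal A\cup\mathcal A'$ contributes $O(\lambda^{-9})$, by (9) and Hölder's inequality. The values $|h|>C_1R$ contribute $O(e^{-cR^2})$. We may therefore restrict to $\mathcal A\cup\mathcal A'$ and $|h|\le C_1R$, at a total cost of $o(1)$.

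*Step 4: the limit.* Put $s=T-t_1$. On $\mathcal A$, undo the telescoping in (2) from time $t_1$. For each $h$, the remaining contribution is
$$L\,\big[BR_s(Q^h_{t_1};Q_{t_1})-V_s(Q^h_{t_1})\big].$$
Both $Q_{t_1}$ and $Q^h_{t_1}$ are late, by (10) and because $|\mu^h-\mu|\le CR\delta^2/\lambda$. The ball $\mathcal E$ of radius $\delta\lambda^{-0.4}$ about $\mu$ is admissible in Lemma 7 for both states.

Apply Lemma 7 to $Q_{t_1}$ with $f=\int_{|h|\le C_1R}\ell_h\,d\mathcal M$, and to each $Q_{t_1}^h$ with $f=1$. Since $\int L\,d\mathcal M\le\lambda^{o(1)}$, the errors have expectation $o(1)$ by (14).

Put $\rho=\ell_h(r^\circ)/\ell_h(r)$. For $r\in\mathcal E$, (10) gives $p^h=\rho p\,e^{O(\lambda^{-1/3})}$. By Lemma 6 and (14), replacing $p^h$ by $\rho p$ costs $o(1)$. So the contribution of $\mathcal A$ is
$$\mathbb E\Big[\int_{|h|\le C_1R}\ell_h(r)\,|\Delta|\,\big\{F_{|\Delta|}(ps)-F_{|\Delta|}(\rho ps)\big\}\,\mathcal M(dh);\ \mathcal A,\ r\in\mathcal E\Big]+o(1).$$

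We have $|\log\rho|\le C|\Delta|(|h|+|r|)$. By Lemma 6, the factor multiplying $\ell_h(r)$ is therefore at most $C(1+\Delta^2)(|h|+|r|)$ in absolute value. This is uniformly integrable by (8). By Step 2 and Lemma 6, the factor converges in measure to $-2|\Delta|^{-1}\log\rho$.

This convergence persists when the prior depends on $T$. By Egorov's theorem, the limit in Lemma 6 is uniform for $\gamma$ in a bounded interval outside a set of small measure, and $\Delta$ has a uniformly bounded density.

Adding the contribution of $\mathcal A'$, and using $\mathbb P(r\in\mathcal E\mid\mathcal A)\to1$, gives $\beta+o(1)$. ∎

**Proof of Theorem 1.** Add Propositions 2 and 3. Undoing the rescaling gives the factors $\sigma^2$.

If $a$ is the suboptimal arm, then $r^\circ$ is $r$ with coordinate $a$ raised by $g_a=|\Delta|$. Hence
$$\frac2{|\Delta|}\log\frac{\ell_h(r)}{\ell_h(r^\circ)}=W_{aa}g_a-2(h-Wr)_a.\tag{15}$$
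In case (G), $w\equiv1$ and $\mathbb E[h\mid r]=Wr$. Thus $\alpha=0$ and $\beta=\sum_a\mathbb E[W_{aa}g_a]$. ∎

## Appendix E. Proofs of the Corollaries

Corollary 1 is case (G) with $\Sigma_0=\Sigma+\Sigma_x$.

For Corollary 2, condition on the features and on the data from the tasks before task $i$. Then $\theta\sim\mathcal N(\hat\theta,\Gamma_i^{(T)})$ with $\Gamma_i^{(T)}\preceq\Sigma_\theta$. On task $i$, MTTS is TS with prior $\mathcal N(\Phi_i\hat\theta,\Sigma+\Phi_i\Gamma_i^{(T)}\Phi_i^\top)$, while oracle-TS uses $\mathcal N(\Phi_i\theta,\Sigma)$. This is case (G) with random parameters that satisfy the bounds in Theorem 1.

In each earlier task, the pull counts of both arms tend to infinity in probability, because each $\tau_{a,n}$ is tight. Hence $\Gamma_i^{(T)}\to\Gamma_i$ in probability. The matrices involved are bounded, and $g_{i,a}$ does not depend on $T$. So the expectations converge, and we sum over $i$.

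Corollary 3 is case (B) with $W=0$ and $\mathcal M$ a point mass. When $a$ is suboptimal, $\ell_h(r^\circ)/\ell_h(r)=e^{h_ag_a}$, which gives $\alpha$. Equation (15) gives $\beta$. ∎

## References

[1] R. Wan, L. Ge, R. Song. Metadata-based multi-task bandits with Bayesian hierarchical models. NeurIPS 2021. arXiv:2108.06422.

[2] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15, 1987.

[3] H. Bastani, D. Simchi-Levi, R. Zhu. Meta dynamic pricing: transfer learning across experiments. *Management Science* 68, 2022.

[4] A. Peleg, N. Pearl, R. Meir. Metalearning linear bandits by prior update. AISTATS 2022.

[5] B. Kveton et al. Meta-Thompson sampling. ICML 2021.

[6] M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS 2021. arXiv:2107.01509.

[7] C.-Y. Liu, L. Li. On the prior sensitivity of Thompson sampling. ALT 2016. arXiv:1506.03378.

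[8] S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. NeurIPS 2021.

[9] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS 2022.

[10] Y. Zhu, J. C. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

[11] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

[12] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

[13] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1, 1991.

[14] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[15] Y. Qu, H. Namkoong, A. Zeevi. A broader view of Thompson sampling. arXiv:2510.07208, 2025.
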